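# Existence and Stability of Hybrid Limit Cycles under Shrinking Zhukovskii Radii and Sublinear Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how weakly one bounded solution of a hybrid system on $\mathbb R^n$, $n\ge2$, may attract its neighbors and still force a hybrid limit cycle. Zhukovskii asymptotic stability, the condition proposed by Lou, Li, and Sanfelice, turns out to be insufficient as stated. Earlier criteria of this kind require a uniform radius of attraction, or contraction that accumulates linearly in time. We relax both requirements.

First, we consider well-posed hybrid inclusions on a compact set whose jump set lies in a hypersurface and whose complete solutions both flow and jump. The $\omega$-limit set of a complete solution is a union of hybrid limit cycles whenever its radii of Zhukovskii attraction at the jumps satisfy $\sum_j\mu_j^{n-1}=\infty$. This condition is optimal among monotone lower bounds on the radii.

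Second, we consider systems on a compact set with $\mathcal C^r$ data, $1<r\le\min\{n,3\}$, transversal and nonconsecutive jumps, and no equilibria. A complete solution converges to an exponentially stable hybrid limit cycle as soon as the transverse contraction accumulated over a single time window of length $L$ exceeds a system-dependent multiple of $L^{(n-r)/(n-1)}+\log^2(2+L)$. For $r<n$ this order is optimal. The second result includes differential equations without jumps.

## I. Introduction

### A. Motivation

Walking robots, spiking neurons, and congestion control protocols operate on periodic motions that combine flows with jumps. Once such a motion is known, its stability can be read from a Poincaré map; see [3] and [1, Theorem 6.4]. Proving that it exists is harder, and often the only available information is the behavior of the system near one long trajectory.

Lou, Li, and Sanfelice [1] proposed an existence criterion that uses only such information. Their Theorem 5.14 asserts that, under regularity conditions, the $\omega$-limit set of a Zhukovskii locally asymptotically stable solution is a hybrid limit cycle. The proof applies the Zhukovskii property to late tails of the solution with a radius that does not depend on the tail. The definition does not provide such a radius, and Section II shows that the statement fails without it. This raises the question of how fast the attraction may deteriorate along the solution.

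### B. Related Work

The link between Zhukovskii stability and closed orbits of flows was studied by Yang [4] and Ding [5]. For impulsive systems on locally compact spaces, Ding [6] proved that the limit set of a uniformly asymptotically Zhukovskii quasi-stable trajectory is a rest point or a periodic orbit; see also [7]. Together with [1], these are the closest predecessors of Section IV. Other routes to existence use Poincaré–Bendixson theory [8] or the Conley index [9].

Differential criteria go back to Borg [10], Hartman and Olech [11], and Stenström [12]. Leonov [13] treats them through Zhukovskii stability, and Giesl [14] proves a converse theorem. Tang and Manchester [15] give a hybrid version, which requires transverse contraction at every point of an invariant region. Arguments based on Pliss's lemma [16] need contraction only on average. In particular, Araújo [17] obtains periodic sinks of $\mathcal C^1$ maps and flows from a negative asymptotic rate along one trajectory. In these results the logarithm of the contraction factor is linear in time.

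Several of our tools come from one-dimensional dynamics. Counting disjoint wandering neighborhoods and summing distortion along an orbit are ideas of Denjoy [18] and Schwartz [19]. Lemma 5.4 is an analogue of the cross-ratio distortion estimates described in [20]. For interval diffeomorphisms, gaps in the possible growth of derivatives were found by Polterovich and Sodin [21] and Borichev [22]. The role of $\mathcal C^{d+1}$ regularity for $d$-dimensional maps appears in work on wandering domains [23]–[25]. We know of no earlier sublinear contraction criterion for limit cycles in arbitrary dimension, even without jumps.

### C. Contributions

We study hybrid systems

$$
\mathcal H:\qquad \dot x=f(x)\quad x\in C,\qquad\quad x^+=g(x)\quad x\in D \tag{1}
$$

on $\mathbb R^n$, $n\ge 2$, restricted to a compact set. The contributions are the following.

- Theorem 4.3 replaces a uniform radius of attraction by $\sum_j\mu_j^{n-1}=\infty$ and concludes that the $\omega$-limit set is a union of hybrid limit cycles. It assumes the hybrid basic conditions, a jump set contained in a hypersurface, and that complete solutions both flow and jump. It needs no Zhukovskii stability, smoothness of the maps, uniqueness, or transversality. If the radius does not tend to zero, the limit set is a single cycle. This last statement contains the uniform version of [1, Theorem 5.14].

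- Theorem 5.6 treats $\mathcal C^r$ data, $1<r\le\min\{n,3\}$, with transversal and nonconsecutive jumps and no equilibria. Contraction of order $L^{(n-r)/(n-1)}+\log^2(2+L)$ over one window of length $L$, with a large enough constant, implies convergence to an exponentially stable hybrid limit cycle. For instance, in $\mathbb R^3$ the required order drops from $L$ to $\sqrt L$ for $\mathcal C^2$ data and to $\log^2L$ for $\mathcal C^3$ data. Corollary 5.7 gives a necessary and sufficient condition under the same assumptions.

- Theorem 6.3 shows that, among monotone lower bounds on the radii, the series condition is optimal. For $n\ge3$, so is the condition for a single cycle. Theorem 6.4 shows that the contraction order is optimal for $1<r\le3$, $r<n$.

### D. Organization and Notation

Section II gives a motivational example and Section III the definitions. Sections IV and V contain the two criteria, and Section VI proves their sharpness.

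We write $|x|_A$ for the distance from $x$ to a set $A$. For $r>1$, let $k=\lceil r\rceil-1$. A map is $\mathcal C^r$ if it has $k$ continuous derivatives and the $k$th is locally Hölder with exponent $r-k$. For integer $r$ this is implied by the usual meaning of $\mathcal C^r$. The letters $K$ and $c$ denote positive constants that may change from line to line, and $a\lesssim b$ means $a\le Kb$.

## II. Motivational Example

The following system satisfies every hypothesis of [1, Theorem 5.14] and has no periodic solution. The hypotheses are listed in Remark 3.5.

**Example 2.1.** On $\mathbb R^2$, let $f(x)=x$, $h(x)=e^2-|x|^2$, $C=\{h\ge0\}$, $D=\{h=0\}$, and $M=\{1\le|x|\le e\}$. Fix positive numbers $\ell_j$, $j\in\mathbb Z$, with sum $2\pi$. Denjoy's construction [18], [20] gives a homeomorphism $P$ of the unit circle without periodic points, and disjoint arcs $I_j$ of lengths $\ell_j$, such that $P$ maps $I_j$ affinely onto $I_{j+1}$. Put $g(x)=P(x/e)$. Maximal solutions in $M$ flow radially and jump once per unit of time. None is periodic.

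Let $y_j$ be the midpoint of $I_j$, and let $\phi(t,j)=e^{t-j}y_j$ for $t\in[j,j+1]$. A solution $\psi$ from a point of $M$ near $y_0$ starts at $\zeta y$, with $y\in I_0$ and $\zeta\ge1$ near $1$. Let $\tau$ map $[0,1]$ linearly onto $[0,1-\log\zeta]$, and let $\tau(t)=t-\log\zeta$ for $t\ge1$. Then

$$
\psi(\tau(t),0)=\zeta^{1-t}e^ty,\qquad |\phi(t,j)-\psi(\tau(t),j)|\le e\,|y_j-P^j(y)|\quad(j\ge1). \tag{2}
$$

The last bound tends to zero as $j\to\infty$, uniformly in $y\in I_0$. For each fixed $j$, it tends to zero as $y\to y_0$. Hence $\phi$ is Zhukovskii locally asymptotically stable. Its $\omega$-limit set is a union of radial segments and meets the interior of $M$.

The same comparison, started at the jump point $ey_j$, shows that the corresponding tail of $\phi$ attracts the solutions from a ball of radius $c\ell_j$. These radii are summable. Section IV shows that in the plane they must be.

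## III. Definitions and Basic Properties

### A. Hybrid Systems

Solutions $\phi(t,j)$ are understood as in [2]. A solution is *complete* if its domain is unbounded. The set $\Omega(\phi)$ consists of its limit points as $t+j\to\infty$.

Throughout, $M\subset\mathbb R^n$ is compact, $C_M=M\cap C$, $D_M=M\cap D$, and $\mathcal H|_M=(C_M,f,D_M,g)$. Complete solutions to $\mathcal H|_M$ stay in $M$. We denote the jump times of $\phi$ by $t_1\le t_2\le\cdots$ and its jump points by

$$
x_j=\phi(t_{j+1},j)\in D_M .
$$

The *tail* of $\phi$ at $(t,j)$ is the solution $\phi_{t,j}(s,i)=\phi(t+s,j+i)$.

The next assumption is [1, Assumption 4.1].

**Assumption 3.1.** There is a continuously differentiable $h:\mathbb R^n\to\mathbb R$ such that, with $L_fh=\langle\nabla h,f\rangle$:

1. $C=\{h\ge0\}$ and $D=\{h=0,\ L_fh\le0\}$;
2. $f$ is continuously differentiable near $C_M$, and $g$ is continuous on $D_M$;
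3. $L_fh<0$ on $D_M$, and $g(D_M)\cap D_M=\emptyset$.

Under this assumption no solution can flow from $D_M$, so maximal solutions are unique. The times between consecutive jumps have a positive lower bound, since $g(D_M)$ and $D_M$ are disjoint compact sets. Taking $h\equiv1$ gives a differential equation without jumps.

### B. Hybrid Limit Cycles

**Definition 3.2.** A complete solution $\phi^*$ is *periodic* if there are $T>0$ and an integer $J\ge0$ such that $\phi^*(t+T,j+J)=\phi^*(t,j)$ for all $(t,j)\in\operatorname{dom}\phi^*$. Its range is a *hybrid limit cycle*.

As in [1], a cycle need not be isolated. As in [1, Theorem 5.14], it may have several jumps per period.

### C. Zhukovskii Notions

Let $\mathcal T$ be the set of homeomorphisms of $[0,\infty)$ onto itself. A solution $\psi$ is *asymptotic* to a complete solution $\phi$ if there is $\tau\in\mathcal T$ such that $(\tau(t),j)\in\operatorname{dom}\psi$ for all $(t,j)\in\operatorname{dom}\phi$ with $t+j$ large, and

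$$
|\phi(t,j)-\psi(\tau(t),j)|\to0\qquad\text{as }t+j\to\infty .
$$

**Definition 3.3** ([1, Definition 5.1]). A complete solution $\phi$ is *Zhukovskii stable* if for every $\varepsilon>0$ the following holds for all maximal solutions $\psi$ starting close enough to $\phi(0,0)$. For some $\tau\in\mathcal T$ and all $(t,j)\in\operatorname{dom}\phi$, the value $\psi(\tau(t),j)$ is defined and lies within $\varepsilon$ of $\phi(t,j)$. The solution $\phi$ is *Zhukovskii locally asymptotically stable* (ZLAS) if, in addition, all maximal solutions starting close enough to $\phi(0,0)$ are asymptotic to $\phi$.

**Definition 3.4.** The *Zhukovskii radius* $\mu(t,j)$ of a complete solution $\phi$ to $\mathcal H|_M$ is the largest $\mu\in[0,1]$ such that every maximal solution $\psi$ to $\mathcal H|_M$ with $|\psi(0,0)-\phi(t,j)|<\mu$ is asymptotic to $\phi_{t,j}$. We write $\mu_j=\mu(t_{j+1},j)$ for the radius at $x_j$.

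**Remark 3.5.** The hypotheses of [1, Theorem 5.14] are the following.

- Assumption 3.1 holds, and $C_M$ has nonempty interior.
- On $C_M$, the map $f$ does not vanish and $Df$ is invertible.
- All maximal solutions are complete and unbounded in $t$, and none flows forever.
- The solution $\phi$ is ZLAS, and $\Omega(\phi)$ meets the interior of $C_M$.

## IV. Existence of Hybrid Limit Cycles via Zhukovskii Radii

In this section $f$ and $g$ may be set valued, and (1) is read as an inclusion.

**Assumption 4.1.** The hybrid basic conditions [2, Assumption 6.5] hold. That is, $C$ and $D$ are closed; $f$ and $g$ are outer semicontinuous, locally bounded, and nonempty valued on $C$ and $D$, respectively; and $f$ is convex valued. Moreover, every complete solution to $\mathcal H|_M$ has a jump and a flow interval of positive length.

We use the standard compactness property of such differential inclusions [2, Chapter 5]. A sequence of solutions to $\dot x\in f(x)$, $x\in C_M$, with bounded durations has a subsequence whose durations converge and which converges uniformly to a solution.

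It follows that flow intervals have uniformly bounded length. Otherwise a diagonal argument would produce a complete solution without jumps. In particular, each complete solution has infinitely many jumps.

**Lemma 4.2.** *Suppose Assumption 4.1 holds and $\phi$ is a complete solution to $\mathcal H|_M$. Suppose that*

$$
|\phi(t',j')-\phi(t,j)|<\mu(t,j)
$$

*for two hybrid times with $p:=|j'-j|\ge1$. Then $|x_{i+p}-x_i|\to0$. Moreover, each point of $\Omega(\phi)$ lies on a hybrid limit cycle that is contained in $\Omega(\phi)$ and satisfies Definition 3.2 with $J=p$.*

*Proof.* The tail $\phi_{t',j'}$ is asymptotic to $\phi_{t,j}$, with some reparametrization $\tau$. Suppose that $(s,i)$ and $(s,i+1)$ belong to $\operatorname{dom}\phi_{t,j}$ and that $i$ is large. Then $(\tau(s),i)$ and $(\tau(s),i+1)$ belong to $\operatorname{dom}\phi_{t',j'}$. Thus jump points are matched with jump points, and $|x_{j+i}-x_{j'+i}|\to0$.

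Let $y=\lim_k\phi(s_k,j_k)$ with $j_k\to\infty$. Consider the piece of $\phi$ from $x_{j_k-1}$ to $x_{j_k-1+p}$. It consists of $p$ jumps, each followed by a flow interval of bounded length. Along a subsequence, the initial points and the $p$ flow arcs converge. Since $D_M$ and the graph of $g$ over $D_M$ are closed, the limit is a solution to $\mathcal H|_M$.

This solution passes through $y$, lies in $\Omega(\phi)$, and ends at its initial point. Repeating it gives a complete solution, whose flow time per repetition is positive by Assumption 4.1. ∎

**Theorem 4.3.** *Suppose Assumption 4.1 holds and $\phi$ is a complete solution to $\mathcal H|_M$.*

1. *If $D_M$ lies in an embedded $\mathcal C^1$ hypersurface $\Gamma$ and*
$$
\sum_{j}\mu_j^{\,n-1}=\infty, \tag{3}
$$
*then $\Omega(\phi)$ is a nonempty union of hybrid limit cycles that satisfy Definition 3.2 with a common $J$.*
2. *If $\limsup_{t+j\to\infty}\mu(t,j)>0$, then $\Omega(\phi)$ is a single hybrid limit cycle.*
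3. *Suppose that Assumption 3.1 and (3) hold. If $n=2$, or if $\mathcal H|_M$ has at most countably many hybrid limit cycles, then $\Omega(\phi)$ is a single hybrid limit cycle.*

*Proof.* 1) Suppose that $|x_j-x_k|\ge\max\{\mu_j,\mu_k\}$ for all $j\ne k$. Since $D_M$ is compact, there is $\rho_0>0$ with two properties. The part of $\Gamma$ within distance $\rho_0$ of $D_M$ has finite area. Also, a ball of radius $\rho\le\rho_0$ centered in $D_M$ meets $\Gamma$ in a set of area at least $c\rho^{n-1}$.

The open balls with centers $x_j$ and radii $\min\{\mu_j/2,\rho_0\}$ are disjoint. Hence $\sum_j\min\{\mu_j/2,\rho_0\}^{n-1}<\infty$, which contradicts (3). So Lemma 4.2 applies.

2) Choose points $\phi(s_k,j_k)\to y$ with $j_k$ strictly increasing and $\mu(s_k,j_k)\ge\bar\mu>0$. Two of them are less than $\bar\mu$ apart. By Lemma 4.2, there is a periodic solution $\psi$ from $y$ with range $\mathcal O\subset\Omega(\phi)$. For large $k$ we have $|y-\phi(s_k,j_k)|<\bar\mu$, so $\psi$ is asymptotic to a tail of $\phi$. Since $\mathcal O$ is compact, $\Omega(\phi)\subset\mathcal O$.

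3) The proof of item 1 applies with $\Gamma=\{h=0,\ \nabla h\ne0\}$ and gives an integer $p$ as in Lemma 4.2. Let $Y$ be the set of limit points of $(x_{ip})_i$. This sequence is bounded and its increments tend to zero, so $Y$ is connected. By Lemma 4.2 and uniqueness, the solution from each point of $Y$ is periodic with $J=p$.

Each cycle meets $D_M$ in finitely many points. If there are countably many cycles, then $Y$ is countable and hence a point. If $n=2$ and $Y$ is not a point, then $Y$ contains an open arc of $\Gamma$. Some $x_{ip}$ then belongs to $Y$, and the sequence is constant from that index on, a contradiction.

Thus $Y=\{y\}$ in both cases. Every piece of $\phi$ used in the proof of Lemma 4.2 contains a point $x_{ip}$, so every cycle constructed there passes through $y$. By uniqueness, these cycles coincide. ∎

## V. Existence and Stability of Hybrid Limit Cycles via Sublinear Contraction

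This section gives a condition on the linearization along $\phi$. It yields a single cycle together with its stability, and it does not require jumps to recur.

### A. Notions

**Assumption 5.1.** Assumption 3.1 holds and $f\ne0$ on $C_M$. For some $r$ with $1<r\le\min\{n,3\}$, the map $f$ is $\mathcal C^r$ near $C_M$, and $g$ and $h$ are $\mathcal C^r$ near $D_M$.

Put

$$
\gamma=r-1,\qquad\alpha=\min\{\gamma,1\},\qquad\beta=\frac{n-r}{n-1},\qquad\Theta(L)=L^\beta+\log^2(2+L).
$$

After a cutoff away from $C_M$, the map $f$ generates a $\mathcal C^r$ flow $\Psi_t$ on $\mathbb R^n$.

Let $q$ be a point of a hybrid limit cycle, taken in the interior of a flow interval. Following the flows and jumps of the cycle for one period defines a return map near $q$ on a hyperplane transversal to $f(q)$. We call the cycle *exponentially stable* if the Jacobian of this map at $q$ has spectral radius less than one. This does not depend on the choices made. By the usual Poincaré argument, solutions starting near such a cycle approach it exponentially for as long as they exist.

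Let $S$ be a continuously differentiable field of symmetric positive definite matrices near $C_M$. We call $S$ a *metric*. It defines the transverse seminorm

$$
|v|_x^2=\min_{a\in\mathbb R}\,(v+af(x))^\top S(x)(v+af(x))=v^\top Q(x)v,
$$

where $Q=S-Sff^\top S/(f^\top Sf)$ is continuously differentiable. Let $\dot S$ denote the derivative of $S$ along $f$.

**Definition 5.2.** Bounded Borel functions $\lambda_c:C_M\to\mathbb R$ and $\lambda_d:D_M\to\mathbb R$ are *rates* for $S$ if

$$
v^\top(\dot S+S\,Df+Df^\top S)v\le2\lambda_c\,v^\top Sv\qquad\text{on }C_M,\text{ whenever }v^\top Sf=0, \tag{4}
$$

and if, for $x\in D_M$ with $g(x)\in C_M$,

$$
|Dg(x)v|_{g(x)}\le e^{\lambda_d(x)}|v|_x\qquad\text{whenever }\langle\nabla h(x),v\rangle=0. \tag{5}
$$

Every metric has rates, and no sign is imposed on them.

Along a flow in $C_M$, each solution of $\dot v=Df(x)v$ satisfies

$$
\tfrac{d}{dt}|v|_x^2\le2\lambda_c(x)|v|_x^2. \tag{6}
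$$

Indeed, $f(x(t))$ solves the same equation, so we may assume that $v^\top Sf=0$ at the given instant. Then $|v|_x^2\le v^\top Sv$, with equality at that instant. The two derivatives therefore agree there, and (4) applies.

Since jumps are separated in time, we write a complete solution as a right-continuous function $\phi(t)\in C_M$, $t\ge0$. Its *accumulated rate* is

$$
\Lambda(t)=\int_0^t\lambda_c(\phi(s))\,ds+\sum_{j:\ t_{j+1}\le t}\lambda_d(x_j).
$$

In the rest of this section, constants depend only on $\mathcal H$, $M$, $r$, $S$, and the bounds on the rates. They do not depend on $\phi$. We have

$$
|\Lambda(t)-\Lambda(s)|\lesssim1+|t-s|. \tag{7}
$$

### B. Transition Maps and a Closing Lemma

Throughout this subsection, Assumption 5.1 holds and $\phi$ is a complete solution to $\mathcal H|_M$. Near $D_M$ we have $L_fh\le-c$ and $h(x)\lesssim|x|_{D_M}$. This gives the following property.

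**(G)** If $\phi$ is at a point $x$ with $|x|_{D_M}\le c$, then it jumps within time $K|x|_{D_M}$.

Fix $\sigma\in(0,1/10]$ so small that jumps are at least $10\sigma$ apart and

$$
|\langle f(x),\Psi_t(x)-x\rangle|\ge\tfrac12|t|\,|f(x)|^2\qquad(x\in C_M,\ |t|\le\sigma). \tag{8}
$$

A time is *regular* if its distance from the jump times is at least $\sigma$. It is *admissible* if that distance is at least $\sigma/2$. A *step* is a pair of admissible times $t<t^+$ with $\sigma\le t^+-t\le4\sigma$. A step contains at most one jump.

Every closed interval of length $2\sigma$ contains a regular time. Hence two admissible times at least $\sigma$ apart are joined by a chain of steps whose intermediate times are regular.

A *section* at an admissible time $t$ is an affine hyperplane through $\phi(t)$ with a unit normal $\nu$ such that $\langle\nu,f(\phi(t))\rangle\ge|f(\phi(t))|/2$. The section orthogonal to $f(\phi(t))$ is denoted by $\Sigma_t$. For $x$ near $\phi(t)$, the seminorm $|\cdot|_x$ is uniformly equivalent to the Euclidean norm on vectors parallel to a section. Therefore

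$$
\mathsf d(y,z)=\Big(\tfrac12|y-z|_y^2+\tfrac12|y-z|_z^2\Big)^{1/2}
$$

is comparable to $|y-z|$ for points $y,z$ of the section near $\phi(t)$.

**Lemma 5.3.** *There is $\rho_0>0$ with the following property. Let $(t,t^+)$ be a step with sections $\Sigma,\Sigma^+$, and let $U=\{y\in\Sigma:|y-\phi(t)|\le\rho_0\}$. There are maps $H:U\to\Sigma^+$ and $\theta:U\to\mathbb R$, with $\mathcal C^r$ norms at most $K$, such that*

$$
H(\phi(t))=\phi(t^+),\qquad\theta(\phi(t))=t^+-t,\qquad|\theta-(t^+-t)|\le\sigma/2 .
$$

*If $s$ is not a jump time and $y=\phi(s)\in U$, then $s^+=s+\theta(y)$ is not a jump time, $\phi(s^+)=H(y)$, and*

$$
|DH(y)v|_{H(y)}\le e^{\Lambda(s^+)-\Lambda(s)}|v|_y\qquad\text{for }v\text{ parallel to }\Sigma. \tag{9}
$$

*If, in addition, $t^+$ is regular, then the distance from $s^+$ to the jump times is at least $\sigma-K|y-\phi(t)|$.*

*Proof.* Suppose first that the step has no jump. Define $\theta(y)$ near $t^+-t$ by $\Psi_{\theta(y)}(y)\in\Sigma^+$, and let $H(y)$ be this point. The crossing is uniformly transversal, so the implicit function theorem gives uniform domains and uniform $\mathcal C^r$ bounds. By (G), the solution stays at a uniform distance from $D_M$ on $[t,t^++\sigma/4]$. For small $\rho_0$, the solution from $y$ therefore follows $\Psi$ beyond time $\theta(y)$.

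Suppose next that the step has a jump at time $t^*$. Define $\theta_1(y)$ near $t^*-t$ and $\theta_2(y)$ near $t^+-t^*$ by

$$
h(\Psi_{\theta_1}(y))=0,\qquad H(y):=\Psi_{\theta_2}\big(g(\Psi_{\theta_1}(y))\big)\in\Sigma^+,
$$

and put $\theta=\theta_1+\theta_2$. Both crossings are uniformly transversal, so the same bounds hold.

Fix $a\in(0,\sigma/4)$ such that $L_fh<0$ near $\Psi_{[-a,a]}(D_M)$. By (G), the solution stays at a uniform distance from $D_M$ on $[t,t^*-a]$ and on $[t^*,t^++\sigma/4]$. For small $\rho_0$, the solution from $y$ thus cannot jump during its first $t^*-t-a$ units of time. During the next $2a$ units, $h$ decreases strictly along $\Psi$ and vanishes only at $\theta_1(y)$. Since the solution is complete, it jumps exactly then. Afterwards it follows $\Psi$ for longer than $\theta_2(y)$.

In both cases, $DH(y)$ is a composition of variational flows, additions of multiples of $f$, and at most one application of $Dg$ to a vector tangent to $\{h=0\}$. Adding a multiple of $f$ does not change the seminorm. Hence (5) and (6) give (9).

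Finally, let $t^+$ be regular and let $\delta=|y-\phi(t)|$. Then $\theta(y)\ge\sigma-K\delta$, and also $\theta_2(y)\ge\sigma-K\delta$ if the step has a jump. This handles the jumps before $s^+$. If the next jump occurs at $s^++b$ with $b<\sigma$, then $\phi(t^++b)$ is within $K\delta$ of $D_M$. Property (G) and the regularity of $t^+$ give $b\ge\sigma-K\delta$. ∎

Linearizing along one of two nearby arcs gives a relative error of order $\delta^\alpha$ at distance $\delta$. Averaging the rates of both arcs improves this to $\delta^\gamma$, which matters when $r>2$.

**Lemma 5.4.** *In the setting of Lemma 5.3, let $\delta=\mathsf d(\phi(s),\phi(t))$. Then*

$$
\mathsf d(\phi(s^+),\phi(t^+))\le\delta\,\exp\Big(\frac{\Lambda(s^+)-\Lambda(s)+\Lambda(t^+)-\Lambda(t)}2+K\delta^\gamma\Big).
$$

*Proof.* Put $y=\phi(s)$, $z=\phi(t)$, and $\Delta=z-y$. By (7), there is $c_0>0$ that bounds both $e^{\Lambda(s^+)-\Lambda(s)}$ and $e^{\Lambda(t^+)-\Lambda(t)}$ from below. Let $a(x)$ be the maximum of $c_0$ and the norm of $DH(x)$ from $|\cdot|_x$ to $|\cdot|_{H(x)}$. The function $a$ is uniformly bounded and uniformly $\alpha$-Hölder on $U$. By (9),

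$$
a(y)\le e^{\Lambda(s^+)-\Lambda(s)},\qquad a(z)\le e^{\Lambda(t^+)-\Lambda(t)}.
$$

Write $DH(y)\Delta=p-q$ and $DH(z)\Delta=p+q$. Write also $Q(H(y))=\bar Q-E$ and $Q(H(z))=\bar Q+E$. Then $|p|\lesssim\delta$, $|q|\lesssim\delta^{1+\alpha}$, and $\|E\|\lesssim\delta$. We claim that

$$
|H(z)-H(y)-p|\lesssim\delta^{1+\gamma}. \tag{10}
$$

For $\gamma\le1$, this follows from the Hölder continuity of $DH$. For $\gamma>1$, let $k(\xi)=DH(y+\xi\Delta)\Delta$. Then

$$
H(z)-H(y)-p=-\int_0^1(\xi-\tfrac12)\big(k'(\xi)-k'(\tfrac12)\big)\,d\xi,
$$

and (10) follows because $D^2H$ is $(\gamma-1)$-Hölder.

Put $A=a(y)|\Delta|_y$ and $B=a(z)|\Delta|_z$. Expanding the quadratic forms gives

$$
p^\top\bar Qp+q^\top\bar Qq+2p^\top Eq=\tfrac12|p-q|^2_{H(y)}+\tfrac12|p+q|^2_{H(z)}\le\tfrac12(A^2+B^2)=AB+\tfrac12(A-B)^2 .
$$

Here $q^\top\bar Qq\ge0$, $|p^\top Eq|\lesssim\delta^{3+\alpha}$, $(A-B)^2\lesssim\delta^{2+2\alpha}$, and $AB\le a(y)a(z)\delta^2$. Both $3+\alpha$ and $2+2\alpha$ are at least $2+\gamma$. Using (10), we obtain

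$$
\mathsf d(H(y),H(z))^2\le p^\top\bar Qp+K\delta^{2+\gamma}\le a(y)a(z)\delta^2+K\delta^{2+\gamma}.
$$

Since $a\ge c_0$, the lemma follows. ∎

**Lemma 5.5.** *There is $c_*>0$ with the following property. Let $L\ge1$ and $\eta\in(0,1]$. Let $s<t$ be admissible times with $\sigma\le t-s\le L$ that have a common section $\Sigma$. Put $A=\sup_{[s,t]}\Lambda-\Lambda(s)$, and suppose that*

$$
\Lambda(t)-\Lambda(s)\le-\eta,\qquad|\phi(t)-\phi(s)|\,e^A\le c_*\,\eta\,(\eta/L)^{1/\alpha}. \tag{11}
$$

*Then $\Omega(\phi)$ is an exponentially stable hybrid limit cycle.*

*Proof.* Take a chain of steps $s=s_0<\dots<s_m=t$, so that $m\le L/\sigma$. Use the section $\Sigma$ at both ends and the sections $\Sigma_{s_i}$ in between. Give the $i$th section the constant norm $\|\cdot\|_i=|\cdot|_{\phi(s_i)}$, and let $H_i$ be the maps from Lemma 5.3. By (7), (9), and the Hölder continuity of $DH_i$, the Lipschitz constant of $H_i$ on the ball of radius $\varrho\le c$ about $\phi(s_i)$ is at most

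$$
\exp\big(\Lambda(s_{i+1})-\Lambda(s_i)+K\varrho^\alpha\big).
$$

Let $\mathcal B\subset\Sigma$ be the closed $\|\cdot\|_0$-ball about $\phi(s)$ of radius $\rho=c_1(\eta/L)^{1/\alpha}e^{-A}$. For small $c_1$, the map $H_{i-1}\circ\dots\circ H_0$ is defined on $\mathcal B$ and has Lipschitz constant at most

$$
\exp\big(\Lambda(s_i)-\Lambda(s)+i\eta/(2m)\big).
$$

This follows by induction on $i$. The bound for $i$ places the image in the ball of radius $\varrho=2c_1(\eta/L)^{1/\alpha}$ about $\phi(s_i)$, and $K\varrho^\alpha\le\eta/(2m)$ once $K(2c_1)^\alpha\le\sigma/2$.

Let $R=H_{m-1}\circ\dots\circ H_0$ and $\delta=|\phi(t)-\phi(s)|$. On vectors parallel to $\Sigma$ we have $\|\cdot\|_0\le e^{K\delta}\|\cdot\|_m$. For small $c_*$, it follows from (11) that $R$ has Lipschitz constant at most $e^{-\eta/4}$ in the norm $\|\cdot\|_0$. It also follows that $R$ moves the center of $\mathcal B$ by at most $(1-e^{-\eta/4})\rho$. Thus $R$ is a contraction of $\mathcal B$ into itself. Let $q$ be its fixed point.

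By Lemma 5.3, the solution $\phi$ passes successively through the points $R^k(\phi(s))$, which converge to $q$. The arc between two successive points is given by the formulas in the proof of that lemma, so it depends continuously on its initial point. These arcs therefore converge to an arc from $q$ to $q$ of positive duration. The limit solves $\mathcal H|_M$ because $C_M$ and $D_M$ are closed.

Its range is a hybrid limit cycle and equals $\Omega(\phi)$. The map $R$ is a return map of this cycle, and $DR(q)$ has spectral radius at most $e^{-\eta/4}$. ∎

### C. The Sublinear Criterion

**Theorem 5.6.** *Suppose Assumption 5.1 holds, and fix a metric and rates. There is $K_*>0$ such that, if a complete solution $\phi$ to $\mathcal H|_M$ satisfies*

$$
\Lambda(t_*+L)-\Lambda(t_*)<-K_*\,\Theta(L) \tag{12}
$$

*for some $t_*\ge0$ and some $L>0$, then $\Omega(\phi)$ is an exponentially stable hybrid limit cycle.*

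*Proof.* Suppose that $\Omega(\phi)$ is not such a cycle. We show that $\Lambda(t_*)-\Lambda(t_*+L)\lesssim\Theta(L)$. By (7), we may assume that $L\ge10$.

Choose regular times $a_0\in[t_*+2,t_*+3]$ and $b_0\in[t_*+L-1,t_*+L]$. The regular times in $[a_0,b_0]$ form a compact set on which $\Lambda$ is continuous. Let $N$ minimize $\Lambda(t)+t/L$ on this set. Then $\Lambda(N)\le\Lambda(b_0)+1$, and

$$
\Lambda(t)\ge\Lambda(N)+(N-t)/L\qquad\text{for regular }t\in[a_0,N]. \tag{13}
$$

By (7), it suffices to bound $\Lambda(a_0)-\Lambda(N)$.

Put $w=e^{\gamma\Lambda}$, and for $t\in[0,N]$ define

$$
W(t)=\int_t^{N+1}w(s)\,ds,\qquad u(t)=\frac{w(t)}{W(t)} .
$$

By (7), we have $w\lesssim W$ on $[0,N]$ and $W(N)\lesssim w(N)$. Thus $u\lesssim1$. Since $(\log W)'=-u$ almost everywhere, each of $w$, $W$, and $u$ changes by at most a bounded factor on an interval of length one. Moreover,

$$
\gamma\big(\Lambda(a_0)-\Lambda(N)\big)\le\log\frac{W(a_0)}{W(N)}+K=\int_{a_0}^Nu\,dt+K. \tag{14}
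$$

**Claim.** If $\ell\ge1$ and $[a,b]\subset[a_0,N]$ satisfies $b=N-10\ell$ and $b-a\le\ell$, then

$$
I:=\int_a^bu\,dt\lesssim\ell^\beta+\log L .
$$

The claim implies the theorem. Indeed, let $\ell_k=(11/10)^k$ for $k\ge0$. The intervals $[N-11\ell_k,N-10\ell_k]$ cover $(-\infty,N-10]$, and only those with $\ell_k\le L$ can meet $[a_0,N]$. Applying the claim to their intersections with $[a_0,N]$ and summing bounds the right side of (14) by $K(L^\beta+\log^2L)$.

To prove the claim, choose $a'\in[a,b]$ with $\int_a^{a'}u\,dt=I/2$. Then

$$
W(b)=e^{-I/2}\,W(a'). \tag{15}
$$

We use $[a,a']$ to find two nearby arcs of $\phi$, and $[a',b]$ to bring them close enough for Lemma 5.5. Let $\kappa\in(0,1)$ be a small constant, which will be fixed in Step 2.

*Step 1: a close return.* We show that either the claim holds, or there are regular times $t,t'\in[a,a'+1]$ with

$$
t'-t>\sigma,\qquad|\phi(t)-\phi(t')|\le\kappa\min\{u(t),u(t')\}^{1/\gamma}. \tag{16}
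$$

Suppose there is no such pair. Let $E$ be the set of regular times in $[a,a'+1]$, and let $E_v=\{t\in E:u(t)\ge v\}$ for $0<v\le\sup u$. Cover $C_M$ by at most $K\rho^{-n}$ sets of diameter at most $\rho=\kappa v^{1/\gamma}$.

If two times in $E_v$ are mapped by $\phi$ into the same set, they differ by at most $\sigma$, since (16) fails. By (8), they then differ by at most $K\rho$. Hence the Lebesgue measure of $E_v$ satisfies

$$
|E_v|\lesssim\min\{\ell,\ \kappa^{1-n}v^{-(n-1)/\gamma}\}.
$$

Translation by $2\sigma$ maps nonregular times to regular times, so $I\lesssim\int_Eu\,dt$. With constants depending on $\kappa$, this gives

$$
I\lesssim\int_0^{K}\min\{\ell,v^{-(n-1)/\gamma}\}\,dv\lesssim
\begin{cases}\ell^{\,1-\gamma/(n-1)}=\ell^\beta,&r<n,\\ 1+\log\ell,&r=n.\end{cases}
$$

The claim holds in this case. From now on we assume (16).

*Step 2: the two arcs remain close.* For small $\kappa$, the flow crosses $\Sigma_{t'}$ uniformly transversally near $\phi(t)$. So there is a time $s_0$ with $\phi(s_0)\in\Sigma_{t'}$ and $|s_0-t|\le K|\phi(t)-\phi(t')|\le\sigma/2$. This is not a jump time, and $s_0<t'$.

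Take a chain of steps $t'=s_0'<\dots<s_m'=N$ consisting of regular times, with the sections $\Sigma_{s_i'}$. Let $H_i,\theta_i$ be the maps from Lemma 5.3. Define, as long as possible,

$$
s_{i+1}=s_i+\theta_i(\phi(s_i)),\qquad\delta_i=\mathsf d(\phi(s_i),\phi(s_i')).
$$

Put $V=\sqrt{W(s_0)W(s_0')}$. By (16), we have $\delta_0^\gamma\le\kappa'\sqrt{w(s_0)w(s_0')}/V$, where $\kappa'=K\kappa^\gamma$. We prove by induction that, for small $\kappa$ and all $i\le m$, the time $s_i$ is defined, is not a jump time, and satisfies

$$
s_i<s_i',\qquad\delta_i^\gamma\le2\kappa'\,\frac{\sqrt{w(s_i)w(s_i')}}{V}. \tag{17}
$$

Assume this up to an index $i$. Since $\phi(s_i)\in\Sigma_{s_i'}$ and $s_i'$ is regular, (8) excludes $0<s_i'-s_i\le\sigma$. Hence

$$
s_i'-s_i>\sigma. \tag{18}
$$

The times $s_0,\dots,s_i$ lie in $[s_0,N]$ and are at least $\sigma/2$ apart. Thus $\sum_{k\le i}w(s_k)\lesssim W(s_0)$, and likewise $\sum_{k\le i}w(s_k')\lesssim W(s_0')$. The Cauchy–Schwarz inequality and (17) give

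$$
\sum_{k\le i}\delta_k^\gamma\lesssim\kappa'. \tag{19}
$$

Let $i<m$. For small $\kappa$, (19) places $\phi(s_i)$ in the domain of $H_i$, so $s_{i+1}$ is defined. The increments $s_{i+1}-s_i$ and $s'_{i+1}-s'_i$ differ by at most $\sigma/2$, so (18) gives $s_{i+1}<s_{i+1}'$. Multiplying the estimates of Lemma 5.4 yields

$$
\delta_{i+1}^\gamma\le\delta_0^\gamma\,\sqrt{\frac{w(s_{i+1})w(s'_{i+1})}{w(s_0)w(s_0')}}\ \exp\Big(K\sum_{k\le i}\delta_k^\gamma\Big).
$$

By (19), the exponential is at most $2$ when $\kappa$ is small. This completes the induction and fixes $\kappa$, independently of $\phi$, $L$, and $\ell$.

*Step 3: closing the final loop.* Put $s=s_m$. Each increment of $(s_i)$ is at least half the corresponding increment of $(s_i')$. Since $t'\le b+1$,

$$
s\ge s_0+\tfrac12(N-t')\ge(b-\ell-1)+\tfrac12(10\ell-1)\ge b+2 .
$$

The increments are less than one, so also $s_{m-1}\ge b$.

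On $[b,N]$ we have $w\lesssim W(b)$. Since $s_0,s_0'\le a'+1$, we have $W(a')\lesssim V$. Put $\varepsilon=e^{-I/(2\gamma)}$. Then (15) and (17) give

$$
\delta_{m-1}+\delta_m\lesssim\varepsilon,\qquad\delta_m\lesssim e^{(\Lambda(s)+\Lambda(N))/2}\,W(a')^{-1/\gamma}. \tag{20}
$$

Suppose that $\varepsilon\le c_2L^{-1-2/\alpha}$, where $c_2$ is a small constant. By the last assertion of Lemma 5.3, the distance from $s$ to the jump times is at least $\sigma-K\varepsilon$. So $s$ is admissible and lies within $K\varepsilon$ of a regular time in the same flow interval. That regular time belongs to $[a_0,N]$, because $b+2\le s<N-\sigma$. By (13),

$$
\Lambda(s)\ge\Lambda(N)+\sigma/L-K\varepsilon\ge\Lambda(N)+\eta,\qquad\eta:=\frac{\sigma}{2L}.
$$

The hyperplane $\Sigma_N$ contains $\phi(s)$, which is close to $\phi(N)$. It is therefore a section at both $s$ and $N$. With $A=\sup_{[s,N]}\Lambda-\Lambda(s)$, we have $e^A\lesssim W(b)^{1/\gamma}e^{-\Lambda(s)}$. Hence, by (15) and (20),

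$$
|\phi(N)-\phi(s)|\,e^A\lesssim e^{(\Lambda(N)-\Lambda(s))/2}\Big(\frac{W(b)}{W(a')}\Big)^{1/\gamma}\le\varepsilon .
$$

For small $c_2$, both conditions in (11) hold on $[s,N]$. Lemma 5.5 then contradicts our assumption on $\Omega(\phi)$.

Therefore $\varepsilon>c_2L^{-1-2/\alpha}$, which gives $I\lesssim\log L$. This proves the claim and the theorem. ∎

The converse direction in the next result uses a standard Lyapunov metric; compare [14] for flows.

**Corollary 5.7.** *Suppose Assumption 5.1 holds and $\phi$ is a complete solution to $\mathcal H|_M$. The following are equivalent.*

1. *$\Omega(\phi)$ is an exponentially stable hybrid limit cycle.*
2. *For some metric and rates, $\limsup_{t\to\infty}\Lambda(t)/t<0$.*
3. *For some metric and rates, $\liminf_{t\to\infty}\Lambda(t)/\Theta(t)=-\infty$.*

*Proof.* Item 2 implies item 3 because $\Theta(t)=o(t)$. Item 3 implies item 1 by Theorem 5.6.

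Assume item 1 and put $\mathcal O=\Omega(\phi)$. By uniqueness of solutions, $\mathcal O$ is a simple closed curve or a finite union of disjoint embedded arcs. For $x\in\mathcal O$, transport a vector $v$ along the periodic solution from $x$. During flows use the variational equation. At a jump, add the multiple of $f$ that makes the vector tangent to $\{h=0\}$, and then apply $Dg$.

Let $v_\perp(t)$ be the component of the transported vector orthogonal to $f$. It decays exponentially. So, for small $\epsilon>0$, the quadratic form

$$
v^\top Q_0(x)v=\int_0^\infty e^{2\epsilon t}|v_\perp(t)|^2\,dt+\sum_{\text{jump times }t}e^{2\epsilon t}|v_\perp(t^-)|^2
$$

is finite. Its kernel is $\mathbb Rf(x)$, and it is continuously differentiable along each arc. Its value on a transported vector decays at rate at least $2\epsilon$ during flows and does not increase at jumps.

Extend $Q_0+ff^\top$ from $\mathcal O$ to a metric $S$, using tubular neighborhoods and a partition of unity. Then $Q=Q_0$ on $\mathcal O$. Take the smallest $\lambda_c$ allowed by (4) and the smallest nonnegative $\lambda_d$ allowed by (5). These functions are continuous on the sets where (4) and (5) are imposed. On $\mathcal O$ they satisfy $\lambda_c\le-\epsilon$ and $\lambda_d=0$. Since $\phi$ approaches $\mathcal O$ and its jumps have bounded frequency, $\limsup\Lambda(t)/t\le-\epsilon$. ∎

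**Remark 5.8.** Once a solution is known to be complete in $M$, condition (12) involves only a finite piece of it. For $r<n$ and $\epsilon\in(0,1]$, an average rate of $-\epsilon$ over one window of length at least $K\epsilon^{-(n-1)/(r-1)}$ suffices. The rates may be positive on parts of the window. No bound on $\Lambda$ is assumed after the window, and $M$ need not be forward invariant.

## VI. Sharpness of the Conditions

### A. Construction of the Examples

Let $d=n-1$, let $X\subset\mathbb R^d$ be compact, and let $P:X\to X$ be continuous. With $x=(y,\zeta)\in\mathbb R^d\times\mathbb R$, define

$$
f(x)=x,\quad h(x)=e-\zeta,\quad g(x)=(P(y/e),1),\quad M=\{\zeta(y,1):y\in X,\ 1\le\zeta\le e\}, \tag{21}
$$

and take $C$ and $D$ as in Assumption 3.1. An orbit $y_j=P^j(y_0)$ gives the solution $\phi(t,j)=e^{t-j}(y_j,1)$. Hybrid limit cycles correspond to periodic orbits of $P$. The set $\Omega(\phi)$ consists of the points $\zeta(y,1)$ with $\zeta\in[1,e]$ and $y$ a limit point of $(y_j)$.

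**Lemma 6.1.** *Suppose that $(y_j)$ has a limit point in the interior of $X$. For each $j$, let $B_j\subset X$ contain all points of $X$ within distance $\rho_j\in(0,1]$ of $y_j$, and suppose that $\operatorname{diam}P^k(B_j)\to0$ as $k\to\infty$. Then (21) and $\phi$ satisfy all hypotheses in Remark 3.5, and $\mu_j\ge c\rho_j$.*

*Proof.* The hypotheses on the system and on $\Omega(\phi)$ are immediate from (21). The comparison (2), with $(y,1)$ in place of $y$ in the first formula, shows that $\phi$ is ZLAS.

A point of $M$ within $c\rho_j$ of $x_j=e(y_j,1)$ has the form $\zeta(y,1)$ with $y\in B_j$. Choose $\tau\in\mathcal T$ with $\tau(t)=t+1-\log\zeta$ for $t\ge1$. After $k\ge2$ jumps, the reparametrized solution from this point is within $e\operatorname{diam}P^k(B_j)$ of the tail of $\phi$ from $x_j$. Hence $\mu_j\ge c\rho_j$. ∎

Next let $X=\mathbb T^{d-1}\times[-1,1]$ with the flat metric, where $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbb T^0$ is a point. Let $X_0=\mathbb T^{d-1}\times\{0\}$. We embed $X$ smoothly in $\mathbb R^d$ as a tubular neighborhood of an embedded copy of $X_0$. This changes distances by bounded factors.

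**Lemma 6.2.** *Let $1<r\le3$ with $\gamma=r-1<d$. Let $(m_j)_{j\ge1}$ be positive and nonincreasing, with $\sum_jm_j^d<\infty$. There are a $\mathcal C^r$ map $P:X\to X$, an orbit $(y_j)$ approaching $X_0$, sets $B_j\subset X$, and decreasing radii $\rho_j$ such that:*

1. *$B_j$ contains the ball of radius $\rho_j$ about $y_j$, and $\rho_j/m_j\to\infty$;*
2. *$P(B_j)\subset B_{j+1}$ and $\operatorname{diam}B_j\to0$;*
3. *if $d\ge2$, then $P$ has no periodic point in $X_0$; if $d=1$, then $P(0)=0$ and $P'(0)=1$.*

*In addition, either one of the following can be arranged:*

- *(a) $\|DP(y_j)\|\le1-\rho_j^\gamma$ for all $j$, in the flat metric;*
- *(b) provided $d\ge2$, the map $P$ has no periodic point.*

*Proof.* *Step 1: a regular majorant.* Choose $\epsilon\in(0,1/4]$ with $(1+\epsilon)\gamma<d$ and $(1+\epsilon)(d-1)<d$. Since $\sum_i2^im_{2^i}^d<\infty$, there are positive numbers $a_i$ with $\sum_{i\ge0}a_i=\epsilon$ and $a_i/(2^im_{2^i}^d)\to\infty$. Put

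$$
v(t)=\sum_{i\ge0}a_i2^{i\epsilon}(t+2^i)^{-1-\epsilon},\qquad z(t)=\int_t^\infty v(s)\,ds .
$$

Then $v$ is decreasing and $z(0)=1$. On $[2^i,2^{i+1}]$ we have $v\ge a_i2^{-i}/9$, so $v(j)/m_j^d\to\infty$. Termwise estimates give, for $t\ge1$ and $k\le3$,

$$
v(t)\ge ct^{-1-\epsilon},\qquad v(2t)\ge\frac{v(t)}4,\qquad-\frac{v'(t)}{v(t)}\le\frac2t,\qquad|v^{(k)}(t)|\lesssim\frac{v(t)}{t^k}. \tag{22}
$$

They also show that $v(t')/v(t)\to1$ and $v'(t')/v'(t)\to1$ whenever $t'/t\to1$.

*Step 2: a rotation with slow drift.* Define $q$ on $[-1,1]$ by $q(z(t))=z(t+1)$ and by $q(z)=z$ for $z\le0$. Then

$$
q'(z(t))=v(t+1)/v(t)\in(0,1).
$$

By (22), this ratio is $1+O(t^{-1})$, and its first two derivatives in $t$ are $O(t^{-2})$ and $O(t^{-3})$. Since $d/dz=-v^{-1}d/dt$, we get $q''(z(t))=O(t^{-1+\epsilon})$ and $q'''(z(t))=O(t^{-1+2\epsilon})$. Thus $q$ has three continuous derivatives, including at $0$.

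For $d\ge2$, choose a badly approximable vector $\omega\in\mathbb R^{d-1}$. This means that $|k\omega|_{\mathbb Z^{d-1}}\ge ck^{-1/(d-1)}$ for all integers $k\ge1$, and such vectors exist [26]. For $d=1$, omit the angular coordinate $\xi$. Put

$$
P_0(\xi,z)=(\xi+\omega,q(z)),\qquad y_j=(j\omega,z(j)),\qquad\ell_j=c_1v(j)^{1/d}.
$$

Let $p_j=v(j)^{-(d-1)/d}$. By (22), $p_j=o(j)$. Let $j$ be large and $k>j$. If $k-j<p_j$, then the angular distance between $y_j$ and $y_k$ is at least $cv(j)^{1/d}$. If $k-j\ge p_j$, then

$$
z(j)-z(k)\ge p_jv(2j)\ge v(j)^{1/d}/4 .
$$

The last estimate also gives $z(j)\ge v(j)^{1/d}/4$. Hence, for small $c_1$ and large $j_0$, the balls of radii $2\ell_j$ about $y_j$, $j\ge j_0$, are embedded, disjoint, and contained in $\{0<z<1\}$.

*Step 3: local contractions.* Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on the unit ball, and supported in the ball of radius $3/2$. Let $\Pi$ be the identity in case (a), and the projection onto the angular coordinates in case (b). Define

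$$
b(y)=\sum_{j\ge j_0}\ell_j^\gamma\,\chi\Big(\frac{y-y_j}{\ell_j}\Big)\Pi(y-y_j),\qquad P(y)=P_0(y-b(y)).
$$

Each summand has the form $\ell_j^r\Phi((y-y_j)/\ell_j)$ for one smooth compactly supported map $\Phi$. The summands therefore have uniformly bounded $\mathcal C^r$ norms, and their derivatives of order less than $r$ tend to zero uniformly. Their supports are disjoint, so $b$ is $\mathcal C^r$.

For large $j_0$, the map $y\mapsto y-b(y)$ sends each of the disjoint balls into itself. Thus $P$ is a $\mathcal C^r$ map of $X$ into itself, and the same formulas extend it to a neighborhood of $X$. We have $P(y_j)=y_{j+1}$, and $P=P_0$ on $\{z\le0\}$. This proves item 3.

Let $\rho_j=\ell_j/2$ and

$$
B_j=\{(\xi,z):|\xi-j\omega|\le\rho_j,\ |z-z(j)|\le\rho_j\}.
$$

By (22), $\ell_{j+1}/\ell_j\ge1-2/j$ and $j\ell_j^\gamma\to\infty$. Increasing $j_0$, we obtain

$$
1-\ell_j^\gamma\le\ell_{j+1}/\ell_j\qquad(j\ge j_0). \tag{23}
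$$

In case (a), the map $y\mapsto y-b(y)$ acts on $B_j$ as the homothety with center $y_j$ and ratio $1-\ell_j^\gamma$. The map $P_0$ increases neither angular nor vertical distances. This gives (a), and (23) gives $P(B_j)\subset B_{j+1}$.

In case (b), inequality (23) still controls the angular coordinates. If $|z(t)-z(j)|\le\rho_j$, then $|t-j|\lesssim p_j=o(j)$. By the last sentence of Step 1, uniformly for such $t$,

$$
\log q'(z(t))=\int_t^{t+1}\frac{v'}v\,ds=(1+o(1))\log\frac{v(j+1)}{v(j)}.
$$

The last logarithm is negative and $d\ge2$. So for large $j$ the right side is at most $\frac1d\log\frac{v(j+1)}{v(j)}=\log(\ell_{j+1}/\ell_j)$. Hence again $P(B_j)\subset B_{j+1}$ for $j\ge j_0$, once $j_0$ is large.

In this case the vertical component of $P$ is $q(z)$, and $q(z)<z$ for $z>0$. On $\{z\le0\}$, the map $P$ is the rotation by $\omega$. So $P$ has no periodic point.

Finally, shift the indices so that $j_0$ becomes $0$. By (22), this preserves $\rho_j/m_j\to\infty$. ∎

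### B. Sharpness of the Radius Conditions

**Theorem 6.3.** *Let $(m_j)_{j\ge1}$ be positive and nonincreasing. In each case below, there are a system on $\mathbb R^n$ and a solution $\phi$ that satisfy all hypotheses in Remark 3.5, have $\mu_j\ge m_j$ for all large $j$, and have the stated property.*

1. *If $n\ge2$ and $\sum_jm_j^{n-1}<\infty$: the system $\mathcal H|_M$ has no hybrid limit cycle.*
2. *If $n\ge3$ and $m_j\to0$: the set $\Omega(\phi)$ is a union of uncountably many disjoint hybrid limit cycles.*

*Proof.* 1) For $n=2$, use Example 2.1 with summable lengths such that $\ell_j/m_j\to\infty$. For $n\ge3$, use Lemma 6.2(b) with $r=2$, and then Lemma 6.1.

2) Choose a decreasing homeomorphism $z:[0,\infty)\to(0,1]$ with $z(j+1)/m_j\to\infty$. Put $p(t)=\frac13\sin\log(1+t)$. On $X=[-1,1]^d$, use coordinates $(\xi,z,\xi')\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Define $P(\xi,z,\xi')=(\xi,z,\xi'/2)$ for $z\le0$, and

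$$
P(\xi,z(t),\xi')=\Big(p(t+1)+\frac{t+1}{t+2}\big(\xi-p(t)\big),\ z(t+1),\ \frac{\xi'}2\Big).
$$

The first component is a convex combination of $\xi$ and the number $p(t)+(t+2)(p(t+1)-p(t))\in[-1,1]$, with weight $1/(t+2)$ on the latter. Hence $P$ maps $X$ into itself and is continuous across $z=0$.

After $k$ iterations, the first component equals

$$
p(t+k)+\frac{t+1}{t+k+1}\big(\xi-p(t)\big).
$$

Its difference from $p(k)$ tends to zero uniformly for bounded $t$. So Lemma 6.1 applies with

$$
y_j=(p(j+1),z(j+1),0),\qquad\rho_j=z(j+1)/2,\qquad B_j=X\cap\{z\ge\rho_j\}.
$$

The limit set of $(y_j)$ is the segment $[-\frac13,\frac13]\times\{0\}\times\{0\}$, which consists of fixed points of $P$. ∎

### C. Sharpness of the Contraction Order

**Theorem 6.4.** *Let $1<r\le3$ and $r<n$. Let $\Theta_1$ be a positive function with $\Theta_1(t)=o(t^{\beta})$ as $t\to\infty$. There are a system satisfying Assumption 5.1, a metric, rates, and a ZLAS solution $\phi$ such that*

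$$
\liminf_{t\to\infty}\Lambda(t)/\Theta_1(t)=-\infty
$$

*and $\Omega(\phi)$ is not an exponentially stable hybrid limit cycle. If $n\ge3$, then $\Omega(\phi)$ contains no hybrid limit cycle.*

*Proof.* Choose increasing positive integers $N_k$ such that the numbers $\varepsilon_k=k\,\Theta_1(N_k)/N_k^\beta$ satisfy $\sum_k\varepsilon_k^{d/\gamma}<\infty$. Define

$$
m_j^d=\sum_{k:\ N_k\ge j}\frac{\varepsilon_k^{d/\gamma}}{N_k}.
$$

This sequence is positive and nonincreasing, and $\sum_jm_j^d=\sum_k\varepsilon_k^{d/\gamma}<\infty$. Since $\beta=1-\gamma/d$,

$$
N_k\,m_{N_k}^\gamma\ge\varepsilon_kN_k^\beta=k\,\Theta_1(N_k).
$$

Apply Lemma 6.2(a) and form the system (21). It satisfies Assumption 5.1, and $\phi$ is ZLAS by Lemma 6.1.

In the coordinates $(y/\zeta,\log\zeta)$, the flow is a translation in the last coordinate. Let $S$ be the product of the flat metric on $X$ and the standard metric in that coordinate. Then $\lambda_c=0$ and $\lambda_d=\log\max\{\|DP\|,1/2\}$ are rates. By (a), for all large $k$,

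$$
\Lambda(N_k)\le K-N_k\rho_{N_k}^\gamma\le-N_km_{N_k}^\gamma\le-k\,\Theta_1(N_k).
$$

Here we used $\rho_j/m_j\to\infty$ and $j\rho_j^\gamma\to\infty$, the latter from the proof of Lemma 6.2. The assertions about $\Omega(\phi)$ follow from item 3 of that lemma. ∎

**Remark 6.5.** For $r=n\in\{2,3\}$, we do not know whether $\log^2L$ is optimal. It cannot be replaced by $o(\log L)$. To see this, use (21) with $P(y)=(1-|y|^2)y$ on the closed ball of radius $1/2$, and with the metric and rates of the last proof. A nonzero orbit satisfies $|y_j|^2\sim1/(2j)$ and $\|DP(y_j)\|\le1-|y_j|^2$. Thus $\Lambda(t)\le-c\log t$ for large $t$, while $DP(0)$ is the identity.

## VII. Conclusion

Zhukovskii asymptotic stability of one solution does not by itself produce a hybrid limit cycle, but neither a uniform radius nor a linear rate of contraction is needed. Under Assumption 4.1, with jumps on a hypersurface, the optimal monotone radius condition for existence is $\sum_j\mu_j^{n-1}=\infty$. Under Assumption 5.1 with $r<n$, the optimal order of accumulated contraction for convergence to an exponentially stable cycle is $L^{(n-r)/(n-1)}$.

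Two questions remain open. The first is the exact order, between $\log L$ and $\log^2L$, when $r=n\le3$. The second is whether smoothness beyond $\mathcal C^3$ lowers the exponent $(n-3)/(n-1)$ when $n\ge4$.
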